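# Strategy-proof grading by generous and severe juries: a square-root threshold in the Gaussian model

Claude

*Autonomous unpublished manuscript*

## Abstract

When each candidate is graded by only some of the voters, a candidate may do well merely because its jury is generous. Laraki and Varloot introduced the strategy-proof phantom-proxy mechanisms and suggested that they reduce this injustice. We ask how large a reduction strategy-proofness allows.

There are $n$ voters with equal workloads and $m\ge n$ candidates, each graded by $k\le n/2$ voters. A grade is the candidate's quality plus the voter's bias. Qualities and biases are independent Gaussian variables with fixed, known laws. The injustice of a grading function is the expected variance, across candidates, of final grade minus quality.

In this model, every strategy-proof grading function has injustice $\Omega(\min\{1/k,\sqrt n/k^2\})$. An explicit phantom-proxy mechanism attains this order under a mixing condition on the juries, which holds for block designs and is automatic when $m\ge k\sqrt n$. If $k\to\infty$ and $k=o(\sqrt n)$, the least injustice is $(\pi/2+o(1))/k$, and the median grade already attains it.

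## 1 Introduction

Was your last paper rejected because it was weak, or because it drew the harshest members of the committee? A program chair can try to tell the two apart by looking at how those referees graded their other papers. But then a referee who wants to help one paper only has to be severe with the rest.

The strategy-proofness axiom of Laraki and Varloot [2023] excludes this manipulation. It implies that a candidate's final grade cannot depend on what its jurors said about anyone else. The ballots of the *other* voters remain usable, and their phantom-proxy mechanisms turn these ballots into proxy votes. Their abstract says that such mechanisms can lessen the injustice due to generous or severe juries, but the paper does not quantify the effect.

It is not obvious that there is any effect. In the model below, the ballots of non-jurors are independent of both the candidate's quality and its jurors' biases. They can still help, because equal treatment only requires the errors to be *the same* for all candidates. We find that how much they help is governed by $k^2/n$, the average number of jurors shared by two candidates.

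**Main contributions and literature.** Assume additive Gaussian biases, equal workloads, $m\ge n$ candidates and juries of size $k\le n/2$.

- Every strategy-proof grading function has injustice $\Omega(\min\{1/k,\sqrt n/k^2\})$ (Theorem 2). No anonymity, neutrality or unanimity is assumed.
- For well-mixed juries, a phantom-proxy mechanism that uses one bit from each non-juror attains this order (Theorem 1). On such juries, leaving the phantom-proxy class gains at most a constant factor.
- If $k\to\infty$ and $k=o(\sqrt n)$, no strategy-proof function removes any fixed positive fraction of the injustice of the median (Theorem 3).

Without incentive constraints, the injustice can be made zero whenever the graph joining voters to their candidates is connected, since differences of quality can be read along paths. On such graphs the lower bounds are entirely a cost of strategy-proofness.

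The framework goes back to Moulin [1980] and to the majority judgment of Balinski and Laraki [2011]. For a single candidate, Caragiannis et al. [2016] and Jennings et al. [2023] optimize squared losses over strategy-proof rules. Chen et al. [2018] study strategy-proof regression, and Huang et al. [2026] determine its worst-case approximation ratio. In these works each agent reports one number, so the question of calibrating a juror does not arise.

Additive biases are a standard model of peer grading [Piech et al. 2013]. Wang and Shah [2019] and Tan et al. [2021] treat more general miscalibration without incentive constraints. Chakraborty et al. [2018] address bias and incentives together, using probe papers and rewards for graders. Gamba et al. [2026] obtain strategy-proof rankings in a latent factor model when a misreport must imitate the ballot of another type of rater. Here every misreport is allowed, and there are no probes or rewards. We know of no earlier bound on the injustice of strategy-proof grading.

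Our mechanism borrows an idea familiar from Groves [1973] and from hat puzzles [Buhler 2002]: what the others hold is a common total minus what one holds oneself. Its residual error is a local oscillation of an empirical process, as in Bahadur [1966] and Kiefer [1967]. The lower bounds use Gaussian integration by parts [Stein 1981].

**Structure of the paper.** Section 2 collects the notations. Section 3 defines the injustice and derives the consequences of strategy-proofness that we need. Section 4 gives the mechanism, and Section 5 gives the lower bounds. Section 6 discusses the assumptions. The longer proofs are in the appendix.

## 2 Notations

- The $n$ voters $i$ form the set $\mathcal N$, and the $m$ candidates $J$ form the set $\mathcal M$. The jury of $J$ is $\mathcal D_J$. Voter $i$ grades the candidates in $\mathcal C_i$.
- The allocation of voting rights is always **regular**: $\#\mathcal D_J=k$ and $\#\mathcal C_i=d$, with $1\le k\le n/2$. We put $\lambda=n/k=m/d\ge2$. Note that $m\ge n$ is equivalent to $d\ge k$.
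- Grades are real numbers, and $v_i(J)$ is the grade that $i$ gives to $J$. We consider profiles $\mathbf v$ in which everybody grades all her candidates. The lower bounds therefore hold however blank votes and abstentions are treated.
- A **grading function** $\varphi$ is a measurable map that gives each candidate a real final grade $\varphi(\mathbf v)(J)$. The **majority grade** is the lower median of the jury's grades.
- The **qualities** $q_J\sim N(0,\tau^2)$ and the **biases** $b_i\sim N(0,1)$ are all independent, and
$$v_i(J)=q_J+b_i .$$
The average quality is $\bar q$. The designer knows these laws and the allocation.
- The **error** on $J$ is $\eta_J=\varphi(\mathbf v)(J)-q_J$. The average error is $c=\frac1m\sum_J\eta_J$.
- Unless it is said to be fixed, $J$ is drawn uniformly and independently of $(q,b)$. Expectations and the norms $\|\cdot\|_p$ include this draw.
- If $X_D$ is a sum over the voters of a set $D$, we write $X_J$, $X_{-J}$ and $X$ for the sums over $\mathcal D_J$, its complement and $\mathcal N$. Regularity gives
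$$\frac1m\sum_JX_J=\frac X\lambda. \tag{1}$$
- The standard normal distribution function is $\Phi$. Two sums occur often:
$$B_D=\sum_{i\in D}b_i,\qquad Z_D(t)=\sum_{i\in D}\big(\Phi(t)-\mathbf 1\{b_i\le t\}\big).$$
- We put $\varepsilon=\min\{1,\sqrt n/k\}$, so the rate in the abstract is $\varepsilon/k$. In both cases of the minimum,
$$k\varepsilon^2\ge1,\qquad \varepsilon\sqrt n\le\lambda. \tag{2}$$
- The parameter $\tau>0$ is fixed. The letter $C$ denotes positive constants that may depend on $\tau$, but not on $n,m,k$, the allocation or $\varphi$.

## 3 The injustice of a strategy-proof function

### 3.1 Injustice : R

**Definition 1 (Injustice : R).** The injustice of $\varphi$ is
$$R(\varphi)=\mathbb E(\eta_J-c)^2=\frac1{2m^2}\sum_{I,J}\mathbb E\Big[\big(\varphi(\mathbf v)(I)-\varphi(\mathbf v)(J)\big)-(q_I-q_J)\Big]^2 .$$

The bracket is the undeserved advantage of $I$ over $J$. Adding the same amount to all final grades leaves it unchanged. We write $R$ when $\varphi$ is clear.

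### 3.2 Strategy-proofness : SP

**Definition 2 (SP; Laraki and Varloot 2023).** A grading function is SP if, whenever $\mathbf w$ differs from $\mathbf v$ only in the ballot of a voter $i\in\mathcal D_J$,
$$\varphi(\mathbf v)(J)>v_i(J)\Rightarrow\varphi(\mathbf w)(J)\ge\varphi(\mathbf v)(J),$$
$$\varphi(\mathbf v)(J)<v_i(J)\Rightarrow\varphi(\mathbf w)(J)\le\varphi(\mathbf v)(J).$$

The next lemma is the one-voter form of the characterizations of Moulin and of Laraki and Varloot.

**Lemma 1.** Let $\varphi$ be SP, let $i\in\mathcal D_J$, and fix the other ballots. There are $-\infty\le\alpha\le\beta\le+\infty$ such that $\varphi(\mathbf v)(J)=\operatorname{med}(\alpha,v_i(J),\beta)$ for every ballot of $i$. In particular, $\varphi(\mathbf v)(J)$ is a function of the grades given to $J$ and the ballots of the non-jurors.

*Proof.* Let $\alpha$ and $\beta$ be the infimum and supremum of the final grade over the ballots of $i$. By SP, a final grade above $v_i(J)$ equals $\alpha$, and one below $v_i(J)$ equals $\beta$. This proves the formula. For the last statement, change the jurors' ballots one at a time. ∎

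In the lower bounds we may assume $R<\infty$. The errors are then square integrable (Lemma 4).

Call $i\in\mathcal D_J$ a **pivot** of $J$ if $\eta_J=b_i$, which means that her grade is the final grade. Almost surely there is at most one pivot. Let $P$ be the event that $J$ has a pivot, and let $a=\Pr(P)$.

**Lemma 2 (Integration by parts).** Let $\varphi$ be SP with $R<\infty$, and fix $J$ and $i\in\mathcal D_J$. Let $F(b,t)$ be smooth, with $F$ and its first derivatives bounded by a polynomial in $b$, uniformly in $t$. Then
$$\mathbb E\big[(b_iF-\partial_{b_i}F)(b,\eta_J)\big]=\mathbb E\big[(\partial_tF)(b,\eta_J)\,\mathbf 1\{\eta_J=b_i\}\big].$$
The identity also holds for $F(b,t)=t$.

*Proof.* Condition on $q$ and the other biases. This fixes the other ballots. By Lemma 1, the map $b_i\mapsto\eta_J$ is the projection onto an interval, so its derivative is $\mathbf 1\{\eta_J=b_i\}$ except at two points at most. Apply $\mathbb E[b_if(b_i)]=\mathbb E f'(b_i)$ to $f(b_i)=F(b,\eta_J)$. ∎

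When the injustice is small and the candidates are numerous, most candidates have a pivot.

**Lemma 3 (Pivots).** Let $\varphi$ be SP with $R<\infty$, and put $u=\mathbb E[Bc]$. Then
$$\Big|a-\frac u\lambda\Big|\le\sqrt{kR},\qquad\Big|a-1-\frac{u-1}m\Big|\le\frac{\sqrt R}\tau. \tag{3}$$
If $m\ge n$, then $1-a\le C\sqrt R$.

*Proof.* Fix $J$. The Gaussian variable $B_J-q_J/\tau^2$ is uncorrelated with every grade given to $J$ and with every grade given by a non-juror. By Lemma 1 it is independent of $\varphi(\mathbf v)(J)$. Hence
$$\mathbb E[(B_J-q_J/\tau^2)\,\eta_J]=1. \tag{4}$$
Likewise $B-m\bar q/\tau^2$ is independent of the whole profile, so $\mathbb E[(B-m\bar q/\tau^2)c]=1$.

Now let $J$ be random. Lemma 2 with $F=t$ gives $\mathbb E[B_J\eta_J]=a$. Using (1),
$$\mathbb E[B_J(\eta_J-c)]=a-\frac u\lambda,\qquad \frac{\mathbb E[q_J(\eta_J-c)]}{\tau^2}=a-1-\frac{u-1}m .$$
Cauchy–Schwarz gives (3). The first inequality of (3) yields $u\ge a-\lambda\sqrt{kR}$. The second then yields
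$$1-a\le\frac{\sqrt R}{\tau}+\frac{1-a}m+\frac{\sqrt{kR}}d .$$
Conclude with $m\ge2$ and $d\ge k$. ∎

### 3.3 Jury determinism : JD

A function is jury determined (JD) if the final grade of $J$ depends only on the grades given to $J$. These functions are our benchmark.

**Proposition 1.** Every (SP, JD) function has
$$R\ge\frac{1-k/n}{k+\tau^{-2}}.$$

*Proof.* For fixed $J$, (4) and Cauchy–Schwarz give $\operatorname{Var}\eta_J\ge1/(k+\tau^{-2})$. Let $V$ be the average of these $m$ variances. Then $R\ge V-\operatorname{Var}c$, and Lemma 5 gives $\operatorname{Var}c\le V/\lambda$. ∎

The lower median of $k$ independent standard normal variables has second moment $(\pi/2+o(1))/k$ [David and Nagaraja 2003]. Since $R\le\mathbb E\eta_J^2$, the majority grade has injustice of order $1/k$.

## 4 A phantom-proxy mechanism that corrects large juries

In a phantom-proxy mechanism, each non-juror may be represented by a proxy vote computed from her own ballot. Proxies and grades form a voting pool. If the pool has $\ell$ elements, the final grade is its $g(\ell)$-th smallest element. Laraki and Varloot allow the infimum of the scale as a proxy, which is $-\infty$ here.

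**Definition 3 (Severity mechanism : $\psi$).** Call a voter *severe* if her average grade is at most $0$. A severe non-juror has the proxy $-\infty$, and the other non-jurors have no proxy. With $r_-=\lceil k/4\rceil$ and $r_+=\lceil3k/4\rceil$, let
$$g(\ell)=\max\big\{1,\ \operatorname{med}\big(\ell-k+r_-,\ \lceil n/2\rceil,\ \ell-k+r_+\big)\big\}.$$

If $\nu_J$ non-jurors of $J$ are severe, then $\psi(\mathbf v)(J)$ is the $r_J$-th smallest grade of the jury, where
$$r_J=\operatorname{med}\big(r_-,\ \lceil n/2\rceil-\nu_J,\ r_+\big).$$
No juror can affect $r_J$, so $\psi$ is SP. The same rule is used for all voters and all candidates, and the final grade is always a juror's grade.

The mechanism rests on the identity
$$\lceil n/2\rceil-\nu_J=\#\{\text{severe jurors of }J\}+\big(\lceil n/2\rceil-\#\{\text{severe voters}\}\big).$$
The last term is common to all candidates. As long as the quartiles are not reached, a candidate with one more severe juror than another is read one place higher in its list of grades. Yet its own jurors' other grades are never consulted.

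To compare the voters' averages, we need their sets of candidates to be of similar quality. Let $M$ be the $m\times n$ matrix with entries $\mathbf 1\{i\in\mathcal D_J\}/\sqrt{kd}$. Its largest singular value is $1$. Let $s\le1$ be the second largest.

**Definition 4 (Well mixed : WM).** A regular allocation is WM if $s^2/d\le\sqrt n/k^2$.

**Remark 1.** Every regular allocation with $m\ge k\sqrt n$ is WM. For $m\ge n$, it also suffices that $s^2\le\sqrt n/k$. This covers the block designs, in which every pair of voters shares the same number $e$ of candidates, since there $s^2=(d-e)/(kd)\le1/k$.

**Theorem 1 (Upper bound).** For every regular allocation with $m\ge n$ and $k\le n/2$,
$$R(\psi)\le C\Big(\min\Big\{\frac1k,\frac{\sqrt n}{k^2}\Big\}+\frac{s^2}d\Big).$$
(Proof in Appendix B.)

## 5 The limits of strategy-proof correction

### 5.1 The optimal order

**Theorem 2 (Lower bound).** There is $\gamma>0$, depending only on $\tau$, such that for every regular allocation with $m\ge n$ and $k\le n/2$, every SP grading function satisfies
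$$R(\varphi)\ge\gamma\min\Big\{\frac1k,\frac{\sqrt n}{k^2}\Big\}.$$
(Proof in Appendix C.1.)

Here is the idea. Because of the pivot, a jury has on average one extra member whose bias is near $\eta_J$. If all errors were equal, all juries would have this surplus at the same place. By (1), the non-jurors would then have a surplus of $\lambda-1$ there. A second integration by parts shows that equal errors also force the non-jurors' surplus to be zero. The proof measures this conflict in a window of width $\varepsilon$.

Let $R^*$ be the infimum of the injustice over all SP functions for a given allocation. Since $s^2/d\le1/k$ when $m\ge n$, Theorems 1 and 2 give the following.

**Corollary 1 (Square-root threshold).** For WM regular allocations with $m\ge n$ and $k\le n/2$, both $R^*$ and $R(\psi)$ are of order $\min\{1/k,\sqrt n/k^2\}$. Along a sequence of such allocations, SP functions can improve on the majority grade by a factor tending to infinity if and only if $k/\sqrt n\to\infty$.

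### 5.2 The optimal constant for small juries

Well below the threshold, even a constant-factor gain is asymptotically impossible.

**Theorem 3 (Optimality of the majority grade).** Along any sequence of regular allocations with $m\ge n$, $k\to\infty$ and $k^2/n\to0$,
$$R^*=\Big(\frac\pi2+o(1)\Big)\frac1k ,$$
and the injustice of the majority grade satisfies the same formula. (Proof in Appendix C.2.)

## 6 Extensions and conclusion

The severity mechanism relies on the known centre $0$ of the distribution of grades. Some prior knowledge is unavoidable. If $\tau$ is large compared with the workload, large juries give no improvement in order.

**Proposition 2 (Small workloads or vague priors).** For every regular allocation, with any number of candidates, every SP function satisfies
$$\sqrt R\ge\frac{1-k/n}{\sqrt k+d/\tau}.$$
In particular, $R\ge1/(16k)$ if $k\le n/2$ and $d\le\tau\sqrt k$.

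*Proof.* The second inequality of (3) gives $u/\lambda\le1/\lambda-d(1-a)+d\sqrt R/\tau$. Substitute this into $\sqrt{kR}\ge a-u/\lambda$ and use $a+d(1-a)\ge1$. ∎

Our criterion ignores an error common to all candidates, and $\psi$ introduces such an error on purpose. It is therefore suited to comparing candidates, and not to testing them against a fixed pass mark. Our lower bounds concern differences of grades, and we do not claim them for the number of misranked pairs. Finite scales, non-Gaussian biases and the optimal constant for $k\gg\sqrt n$ remain open.

**To conclude.** In the additive Gaussian model with many candidates and well-mixed regular juries, proxies can reduce injustice as much as any strategy-proof method, up to a constant. They can remove almost all of the injustice of the majority grade exactly when two juries share many members on average.

## References

- R. R. Bahadur. 1966. A note on quantiles in large samples. *Ann. Math. Statist.* 37.
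- M. Balinski and R. Laraki. 2011. *Majority Judgment: Measuring, Ranking, and Electing.* MIT Press.
- J. Buhler. 2002. Hat tricks. *Math. Intelligencer* 24(4).
- I. Caragiannis, A. D. Procaccia and N. Shah. 2016. Truthful univariate estimators. *ICML*.
- A. Chakraborty, J. Jindal and S. Nath. 2018. Removing bias and incentivizing precision in peer-grading. arXiv:1807.11657.
- Y. Chen, C. Podimata, A. D. Procaccia and N. Shah. 2018. Strategyproof linear regression in high dimensions. *EC*.
- H. A. David and H. N. Nagaraja. 2003. *Order Statistics*, 3rd ed. Wiley.
- D. Gamba, S. Ha, D. M. Romero and G. Schoenebeck. 2026. Can strategic ideologues agree on quality? Incentives in latent factor models. arXiv:2612.04717.
- T. Groves. 1973. Incentives in teams. *Econometrica* 41.
- Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe and Y. Chen. 2026. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976.
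- A. B. Jennings, R. Laraki, C. Puppe and E. M. Varloot. 2023. New characterizations of strategy-proofness under single-peakedness. *Math. Programming*.
- J. Kiefer. 1967. On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38.
- R. Laraki and E. Varloot. 2023. Grading and ranking a large number of candidates. arXiv:2302.12207.
- M. Madiman and A. Barron. 2007. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory* 53.
- P. Massart. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- H. Moulin. 1980. On strategy-proofness and single peakedness. *Public Choice* 35.
- C. Piech, J. Huang, Z. Chen, C. Do, A. Ng and D. Koller. 2013. Tuned models of peer assessment in MOOCs. *EDM*.
- H. P. Rosenthal. 1970. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8.
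- C. Stein. 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- S. Tan, J. Wu, X. Bei and H. Xu. 2021. Least square calibration for peer reviews. *NeurIPS*.
- J. Wang and N. B. Shah. 2019. Your 2 is my 1, your 3 is my 9: handling arbitrary miscalibrations in ratings. *AAMAS*.

## Appendix A. Lemmas for the proofs

Besides Doob's maximal inequality, we use two standard bounds.

- For independent centred variables, $\mathbb E(\sum\zeta_i)^8\le C[(\sum\mathbb E\zeta_i^2)^4+\sum\mathbb E\zeta_i^8]$ [Rosenthal 1970].
- For $x>0$, $\Pr(\sup_t|Z_J(t)|>x)\le2e^{-2x^2/k}$. This is the DKW inequality [Massart 1990].

**Lemma 4 (Integrability).** If $\varphi$ is SP and $R<\infty$, then $c$ and all the $\eta_J$ are square integrable.

*Proof.* Replace the coordinates of $(q,b)$, one at a time, by those of an independent copy. Each coordinate is the quality of some $J$ or the bias of one of its jurors. By Lemma 1, the step changes that $\eta_J$ by at most $k+1$ times the change in the coordinate. Since $\eta_J-c\in L^2$ before and after the step, the change in $c$ is in $L^2$. Thus $c-c'\in L^2$ for an independent copy $c'$. By Fubini, $c\in L^2$, and so is each $\eta_J$. ∎

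The next lemma is a case of the variance drop inequality [Madiman and Barron 2007].

**Lemma 5 (Averaging over juries).** If each $Y_J\in L^2$ is a function of $q_J$ and $(b_i)_{i\in\mathcal D_J}$, then
$$\operatorname{Var}\Big(\frac1m\sum_JY_J\Big)\le\frac1{\lambda m}\sum_J\operatorname{Var}Y_J.$$

*Proof.* Take the orthogonal Hoeffding decomposition in the independent coordinates $(q,b)$. For a nonempty set of coordinates, at most $d$ of the $Y_J$ have a nonzero component. Apply Cauchy–Schwarz to these components, sum over the sets, and use $d/m=1/\lambda$. ∎

**Lemma 6 (A uniform bound).** Let $\zeta(x,t)$ be smooth, with
$$|\zeta|+\varepsilon|\partial_t\zeta|\le C(1+|x|)\,\mathbf 1\{|x-t|\le\varepsilon\}.$$
For $\#D\ge k$, let $U(t)=\sum_{i\in D}(\zeta(b_i,t)-\mathbb E\zeta(b_i,t))$. Then
$$\big\|\sup_t|U(t)|\big\|_8\le C\varepsilon^{-1/8}\sqrt{\varepsilon\,\#D}.$$

*Proof.* The second and eighth moments of $\zeta(b_i,t)$ and of $\varepsilon\partial_t\zeta(b_i,t)$ are at most $C\varepsilon e^{-|t|}$. By (2), $\varepsilon\,\#D\ge1$. Rosenthal's inequality therefore gives
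$$\mathbb EU(t)^8+\mathbb E(\varepsilon U'(t))^8\le C(\varepsilon\,\#D)^4e^{-|t|}.$$
Since $U$ vanishes at infinity, $\sup U^8\le8\int|U|^7|U'|\,dt$. Take expectations and apply Hölder's inequality. ∎

Fix a smooth function $\Psi_0$ supported in $[-1,1]$, and let $\Psi(x)=\varepsilon\Psi_0(x/\varepsilon)$. The associated **window sum** is
$$X_D(t)=\sum_{i\in D}\xi(b_i,t),\qquad \xi(x,t)=x\Psi(x-t)-\Psi'(x-t).$$
Its terms are centred and satisfy the hypothesis of Lemma 6. Moreover, $\varepsilon X_D'$ is the window sum associated with $-\Psi_0'$. Constants may depend on $\Psi_0$; only finitely many fixed choices will be used.

Call a family of random functions $(H_J)$ **balanced** if $\sum_JH_J(t)=0$ for every $t$. Since $c$ does not depend on $J$, a balanced family with integrable suprema satisfies
$$\mathbb EH_J(c)=0. \tag{5}$$

The factor $\varepsilon^{-1/8}$ in Lemma 6 allows for the worst location $t$. We now remove it at $t=\eta_J$ when the injustice is small.

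**Lemma 7 (Window sums at the error).** Let $\varphi$ be SP with $R\le\varepsilon/k$. Every window sum satisfies
$$\|X_J(\eta_J)\|_4\le C\sqrt{k\varepsilon},\qquad\|X(\eta_J)\|_4\le C\sqrt{n\varepsilon}.$$

*Proof.* If $\varepsilon=1$, this follows from Lemma 6. Assume then that $\varepsilon=\sqrt n/k$. Let $(Y,\sigma)$ be either $(X_J,\sqrt{k\varepsilon})$ or $(X,\sqrt{n\varepsilon})$. Put $y=\|Y(\eta_J)\|_4$, which is finite.

Apply Lemma 2 to $F=Y(t)^3\Psi(b_i-t)$, sum over $i\in\mathcal D_J$, and average over $J$. With all processes evaluated at $\eta_J$, we obtain
$$\mathbb E[Y^3X_J]=3\,\mathbb E[Y^2Q_J]+\mathbb E\big[\big(3Y^2Y'\,\Psi(0)-Y^3\,\Psi'(0)\big)\mathbf 1_P\big],$$
where
$$Q_J(t)=\sum_{i\in\mathcal D_J}\Psi(b_i-t)\,\partial_x\xi(b_i,t).$$
The terms of $Q_J$ satisfy the hypothesis of Lemma 6, and their means are at most $C\varepsilon$ in absolute value. By (2),
$$\|\sup|Q_J|\|_2\le Ck\varepsilon+C\varepsilon^{-1/8}\sqrt{k\varepsilon}\le Ck\varepsilon.$$
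We also have $|\Psi(0)|\le C\varepsilon$ and $|\Psi'(0)|\le C$. Lemma 6, applied to $Y$ and $\varepsilon Y'$, bounds the pivot term by $C\varepsilon^{-3/8}\sigma^3$. Hence
$$\big|\mathbb E[(Y^3X_J)(\eta_J)]\big|\le Ck\varepsilon\,y^2+C\varepsilon^{-1/2}\sigma^3. \tag{6}$$

*Case $Y=X_J$.* By (2), $\varepsilon^{-1/2}\le\sigma$. Thus (6) gives $y^4\le C\sigma^2y^2+C\sigma^4$, and so $y\le C\sigma$.

*Case $Y=X$.* Now $\sigma=\lambda\varepsilon^{-1/2}$, and also $\sigma\le\lambda\sqrt{k\varepsilon}$. By (1), the family $G_J=X^4-\lambda X^3X_J$ is balanced. Each term of $\varepsilon G_J'$ is a multiple of a product of four window sums, so Lemma 6 gives
$$\|\sup|G_J'|\|_2\le C\varepsilon^{-3/2}\sigma^3\lambda\sqrt{k\varepsilon}.$$
By (5), Cauchy–Schwarz and $R\le\varepsilon/k$,
$$|\mathbb EG_J(\eta_J)|\le\sqrt R\,\|\sup|G_J'|\|_2\le C\sigma^3\lambda\varepsilon^{-1/2}=C\sigma^4.$$
Finally, $y^4=\mathbb EG_J(\eta_J)+\lambda\mathbb E[(X^3X_J)(\eta_J)]$. By (6), this is at most $C\sigma^2y^2+C\sigma^4$. Again $y\le C\sigma$. ∎

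## Appendix B. Section 4: proof for Theorem 1

We construct a random number $c^*$, common to all candidates, that is close to the errors. This suffices because $R(\psi)\le\mathbb E(\eta_J-c^*)^2$.

**Step 1: counting severe voters.** Let $y_i$ be the average quality in $\mathcal C_i$, so $y_i\sim N(0,\tau^2/d)$. Voter $i$ is severe exactly when $b_i\le-y_i$. Put
$$\Delta_D=\sum_{i\in D}\big(\mathbf 1\{b_i\le-y_i\}-\mathbf 1\{b_i\le0\}\big),\qquad\Delta^*=-k\Phi'(0)\bar q.$$
Given $q$, the terms are independent and bounded by $1$ in absolute value. The term of $i$ has conditional mean $-\Phi'(0)y_i+O(|y_i|^3)$ and conditional variance at most $|y_i|$. Therefore
$$\Delta_D=-\Phi'(0)\sum_{i\in D}y_i+O\Big(\sum_{i\in D}|y_i|^3\Big)+W_D, \tag{7}$$
where $\mathbb EW_D^2\le C\,\#D/\sqrt d$ and $\|W_D\|_4\le C\sqrt{\#D}$.

We have $\frac1k\sum_{i\in\mathcal D_J}y_i=(MM^\top q)_J$. The matrix $MM^\top$ fixes constant vectors and has trace $m/d$. Its other eigenvalues lie in $[0,s^2]$, so their squares sum to at most $s^2m/d$. It follows that
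$$\mathbb E\big((MM^\top q)_J-\bar q\big)^2\le\tau^2s^2/d.$$
With (7) and $d\ge k$, this gives
$$\mathbb E(\Delta_J-\Delta^*)^2\le C\big(k^2s^2/d+\sqrt k\big). \tag{8}$$

**Step 2: the common error.** Let $S=\lceil n/2\rceil-\#\{\text{severe voters}\}$. The error $\eta_J$ is the $r_J$-th smallest bias in the jury, so almost surely
$$r_J=\operatorname{med}\big(r_-,\ \tfrac k2+S+\Delta_J-Z_J(0),\ r_+\big),\qquad k\Phi(\eta_J)=r_J+Z_J(\eta_J).$$
Define $c^*$ by
$$k\Phi(c^*)=\operatorname{med}\big(\tfrac k4,\ \tfrac k2+S+\Delta^*,\ \tfrac{3k}4\big).$$
Also put
$$\theta_J=\frac{1+|S|+|\Delta^*|+|\Delta_J|+2\sup|Z_J|}k,\qquad \Omega_J(\rho)=\sup_{|\Phi(t)-1/2|\le\rho}|Z_J(t)-Z_J(0)|.$$
We claim that
$$k\,|\Phi(\eta_J)-\Phi(c^*)|\le1+|\Delta_J-\Delta^*|+3\,\Omega_J(2\theta_J). \tag{9}$$

If $\theta_J\le1/4$, both medians equal their middle argument. Then $|\Phi(\eta_J)-1/2|\le\theta_J$, and the left side of (9) equals $|\Delta_J-\Delta^*+Z_J(\eta_J)-Z_J(0)|$. The claim follows.

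If $\theta_J>1/4$, the left side is at most $1+|\Delta_J-\Delta^*|+|Z_J(0)|+|Z_J(\eta_J)|$. The supremum defining $\Omega_J(2\theta_J)$ now runs over all $t$, and $Z_J$ vanishes at infinity. Thus $|Z_J(0)|\le\Omega_J(2\theta_J)$ and $|Z_J(\eta_J)|\le2\Omega_J(2\theta_J)$. This proves (9).

**Step 3: the oscillation.** We show that
$$\mathbb E\,\Omega_J(2\theta_J)^2\le Ck\varepsilon. \tag{10}$$
If $\varepsilon=1$, this follows from DKW. Suppose that $k>\sqrt n$. Since $\sum_iy_i=n\bar q$, (7) gives
$$\|\Delta_{\mathcal N}\|_4\le C\big(n/\sqrt m+n/d^{3/2}+\sqrt n\big)\le C\sqrt n.$$
As $S=\lceil n/2\rceil-\#\{i:b_i\le0\}-\Delta_{\mathcal N}$, we get $\|S\|_4\le C\sqrt n$. By (7) and DKW, the $L^4$ norms of $\Delta_J$, $\Delta^*$ and $\sup|Z_J|$ are at most $C\sqrt k$. Hence $\|\theta_J\|_4\le C\varepsilon$.

Next, $\|\Omega_J(\rho)\|_4^2\le Ck\rho$ whenever $k\rho\ge1$. To see this, note that the jurors' values $\Phi(b_i)-\frac12 \pmod 1$ are independent and uniform on $[0,1)$. Let $N(x)$ count those in $[0,x]$. For $t\ge0$ and $x=\Phi(t)-\frac12\le\frac12$, we have $|Z_J(t)-Z_J(0)|=|N(x)-kx|$. The process $(N(x)-kx)/(1-x)$ is a martingale, and $\mathbb E(N(x)-kx)^4\le3(kx)^2+kx$. Doob's inequality gives the bound, and $t\le0$ is symmetric.

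Split the expectation in (10) according to the least integer $j\ge0$ with $\theta_J\le2^j\varepsilon$. By Markov's inequality, the value $j$ has probability at most $C16^{-j}$. Cauchy–Schwarz then gives
$$\mathbb E\,\Omega_J(2\theta_J)^2\le C\sum_{j\ge0}k\,2^{j+1}\varepsilon\,4^{-j}\le Ck\varepsilon.$$

**Step 4: back to grades.** If $\Phi(\eta_J)\in[1/8,7/8]$, then $|\eta_J-c^*|\le C|\Phi(\eta_J)-\Phi(c^*)|$. Otherwise $\sup|Z_J|\ge k/8-1$, which has probability at most $Ce^{-k/C}$. We always have $|\eta_J-c^*|\le1+\max_{i\in\mathcal D_J}|b_i|$, and the fourth moment of this bound is at most $Ck$. The exceptional event therefore contributes at most $C/k^2$ to $\mathbb E(\eta_J-c^*)^2$.

Combining (8), (9) and (10),
$$k^2R(\psi)\le C\big(1+\sqrt k+k^2s^2/d+k\varepsilon\big).$$
By (2), $1\le\sqrt k\le k\varepsilon$. This proves the theorem. ∎

## Appendix C. Section 5

### C.1 Proof for Theorem 2

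Write $R=\kappa\varepsilon/k$. We may assume $\kappa\le1$, so Lemma 7 applies. By (2), $R\le\kappa\varepsilon^3$.

**Step 1: a balanced family with a large mean.** Fix a smooth $K_0$ supported in $[-1,1]$, with $K_0'(0)=0$ and $K_0''(0)=1$. Put $K(x)=\varepsilon^2K_0(x/\varepsilon)$ and
$$A_D(t)=\sum_{i\in D}\big(b_iK(b_i-t)-K'(b_i-t)\big).$$
Then $A_D/\varepsilon$, $A_D'$, $\varepsilon A_D''$ and $\varepsilon^2A_D'''$ are window sums.

Apply Lemma 2 to each of
$$F=-K'(b_i-t),\qquad F=A_{-J}(t),\qquad F=B_{-J}K(b_i-t).$$
Sum over $i\in\mathcal D_J$ and average over $J$. Since $K''(0)=1$ and $K'(0)=0$, we obtain, respectively,
$$\begin{aligned}
\mathbb E\,A_J'(\eta_J)&=a,\\
\mathbb E[B_JA_{-J}(\eta_J)]&=\mathbb E[A_{-J}'(\eta_J)\mathbf 1_P],\\
\mathbb E[B_{-J}A_J(\eta_J)]&=0.
\end{aligned}$$
Now define
$$\begin{aligned}
H_J&=B_JA-BA_J+\lambda A_J'-A'\\
&=B_JA_{-J}-B_{-J}A_J+(\lambda-1)A_J'-A_{-J}' .
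\end{aligned}$$
The first expression and (1) show that $(H_J)$ is balanced. The second and the three identities give
$$(\lambda-1)a=\mathbb EH_J(\eta_J)+\mathbb E[A_{-J}'(\eta_J)\mathbf 1_{P^c}]. \tag{11}$$
We bound the two terms on the right.

**Step 2: candidates without a pivot.** By Cauchy–Schwarz, Lemmas 3 and 7, and (2),
$$\big|\mathbb E[A_{-J}'(\eta_J)\mathbf 1_{P^c}]\big|\le C\sqrt{n\varepsilon}\,R^{1/4}\le C\kappa^{1/4}\sqrt n\,\varepsilon^{5/4}\le C\kappa^{1/4}\lambda. \tag{12}$$

**Step 3: the balanced term.** Let $\Gamma=\lambda\sqrt{k/\varepsilon}$. By (2) and $\lambda\ge1$, both $\sqrt{kn\varepsilon}$ and $\sqrt{n/\varepsilon}$ are at most $\Gamma$. We have
$$H_J'=B_JA'-BA_J'+\lambda A_J''-A'',$$
with $\|B_J\|_8\le C\sqrt k$ and $\|B\|_8\le C\sqrt n$. Lemma 7 and Hölder's inequality give
$$\|H_J'(\eta_J)\|_2\le C\Gamma.$$
Put $L_1=\sup|H_J'|$ and $L_2=\sup|H_J''|$. In the same way, Lemma 6 gives
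$$\|L_1\|_4\le C\varepsilon^{-1/8}\Gamma,\qquad\|L_2\|_4\le C\varepsilon^{-9/8}\Gamma.$$
With $x=c-\eta_J$, Taylor's formula yields
$$|H_J(c)-H_J(\eta_J)-xH_J'(\eta_J)|\le\min\{2|x|L_1,\ x^2L_2/2\}\le|x|^{3/2}\sqrt{L_1L_2}.$$
Take expectations and use (5). For the remainder, apply Hölder's inequality with exponents $4/3$ and $4$. Since $R^{1/4}\le\varepsilon^{3/4}$,
$$|\mathbb EH_J(\eta_J)|\le C\sqrt R\,\Gamma+CR^{3/4}\varepsilon^{-5/8}\Gamma\le C\sqrt R\,\Gamma=C\sqrt\kappa\,\lambda. \tag{13}$$

**Step 4: conclusion.** Since $\lambda-1\ge\lambda/2$, (11)–(13) imply $a\le C\kappa^{1/4}$. Lemma 3 gives $a\ge1-C\sqrt\kappa$. Hence $\kappa$ is bounded below by a positive constant that depends only on $\tau$. ∎

### C.2 Proof for Theorem 3

The upper bound for the majority grade was given in Section 3.3. For the lower bound, consider a sequence of SP functions. We may assume $R\le2/k$. Then $R\to0$, and $a\to1$ by Lemma 3. Also $\lambda\to\infty$.

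**Step 1: an exact identity.** Let
$$w=\frac{\Phi'}{\Phi(1-\Phi)},\qquad T_J(t)=\int_{-\infty}^tw(x)Z_J(x)\,dx.$$
Fix $J$ and $i\in\mathcal D_J$, and condition on all variables except $b_i$. By Lemma 1, $\eta_J=\operatorname{med}(\alpha,b_i,\beta)$ for some $\alpha\le\beta$. The indicator of $\{\eta_J>t\}$ equals that of $\{b_i>t\}$ for $t\in[\alpha,\beta)$, and it does not depend on $b_i$ for other $t$. Conditionally, therefore,
$$\int w(t)\,\mathbb E\big[(\Phi(t)-\mathbf 1\{b_i\le t\})\mathbf 1\{\eta_J>t\}\big]dt=\Phi(\beta)-\Phi(\alpha).$$
The right side is the conditional probability that $i$ is a pivot. Fubini's theorem applies because $\int w\,\Phi(1-\Phi)=1$. Summing over jurors and averaging gives $\mathbb ET_J(\eta_J)=a$.

On the other hand, (1) gives
$$|\mathbb ET_J(c)|\le\frac1\lambda\int w\,\mathbb E|Z|\le\frac{\sqrt n}\lambda\int\frac{\Phi'}{\sqrt{\Phi(1-\Phi)}}=\frac{\pi k}{\sqrt n}.$$
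Consequently,
$$\mathbb E\int_c^{\eta_J}w(t)Z_J(t)\,dt\longrightarrow1. \tag{14}$$

**Step 2: local bounds on the integrand.** Fix $\delta\in(0,1/3]$. For $j\in\mathbb Z$, put
$$I_j=[(j-1)\delta,(j+2)\delta],\qquad Y_{J,j}=k^{-1/2}\sup_{I_j}|wZ_J|.$$
We claim that, uniformly in $k$,
$$\sup_j\|Y_{J,j}\|_2\le\sqrt{2/\pi}+e(\delta),\qquad\sum_j\mathbb EY_{J,j}^4\le C_\delta, \tag{15}$$
where $C_\delta<\infty$ and $e(\delta)\to0$ as $\delta\to0$.

The process $Z_J/(\sqrt k(1-\Phi))$ is a martingale. Its second moment is $h=\Phi/(1-\Phi)$, and its fourth moment is at most $4\Phi/(1-\Phi)^3$. Multiplying it by the decreasing function $\Phi'/\Phi$ gives $wZ_J/\sqrt k$. Writing $I_j=[x,x']$, Doob's inequality yields
$$\|Y_{J,j}\|_2\le\frac{\Phi'(x)}{\sqrt{\Phi(x)(1-\Phi(x))}}+2\frac{\Phi'(x)}{\Phi(x)}\sqrt{h(x')-h(x)}, \tag{16}$$
$$\mathbb EY_{J,j}^4\le C\,\frac{\Phi'(x)^4}{\Phi(x)^4}\,\frac{\Phi(x')}{(1-\Phi(x'))^3}.$$
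Since $x'\le x+1$, the usual Gaussian tail estimates bound the last expression by $Ce^{-x^2/4}$. This proves the second part of (15).

The same estimates show that the second term of (16) tends to $0$ as $|x|\to\infty$, uniformly in $\delta$. By uniform continuity on compact sets, its supremum over $x$ tends to $0$ with $\delta$.

For the first term of (16), compare the planar Gaussian measures of the square $[-|x|,|x|]^2$ and its circumscribed disc. This gives $(2\Phi(x)-1)^2\le1-e^{-x^2}$, that is, $4\Phi(1-\Phi)\ge2\pi(\Phi')^2$. The first term is thus at most $\sqrt{2/\pi}$, and (15) follows.

**Step 3: conclusion.** Let $j^*=\lfloor c/\delta\rfloor$, which does not depend on $J$. Put $\bar Y_j=\frac1m\sum_JY_{J,j}^2$. By Lemma 5 and (15),
$$\mathbb EY_{J,j^*}^2\le\mathbb E\sup_j\bar Y_j\le\sup_j\mathbb E\bar Y_j+\Big(\sum_j\operatorname{Var}\bar Y_j\Big)^{1/2}\le\big(\sqrt{2/\pi}+e(\delta)\big)^2+\sqrt{C_\delta/\lambda}.$$
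If $|\eta_J-c|\le\delta$, then both points lie in $I_{j^*}$. This event contributes at most $\sqrt{kR}\,\|Y_{J,j^*}\|_2$ to (14).

The complementary event has probability at most $R/\delta^2$. By Hölder's inequality and (15), it contributes at most
$$\sqrt{kR}\,(R/\delta^2)^{1/4}\,\big\|\sup_jY_{J,j}\big\|_4\le\sqrt{kR}\,(C_\delta R/\delta^2)^{1/4}.$$
For fixed $\delta$, (14) therefore implies
$$1-o(1)\le\sqrt{kR}\,\big(\sqrt{2/\pi}+e(\delta)+o(1)\big).$$
Pass to the limit along the sequence, and then let $\delta\to0$. We obtain $\liminf kR\ge\pi/2$. ∎
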